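\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}_0}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[The set of optimal controls for the LANS-$\alpha$ model]{The set of optimal controls for a three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the distributed control problem with final observation for the three-dimensional LANS-$\alpha$ model, with controls in a bounded closed convex subset of $L^2$ and targets of size at most $M\geq1$. Every solution of the optimality system is shown to be the unique minimizer among all admissible controls whose states share with its state $O(M^{5/6})$ suitable linear observations. The optimal controls form a compact set of Hausdorff dimension $O(M^{5/6})$. Both exponents are sharp in this class of constraints, and the first one is already sharp for box constraints. As the targets and the convex constraint vary, the optimal sets are, up to bi-Lipschitz equivalence, exactly the nonempty compact subsets of Euclidean spaces. Every nonempty compact subset of the line is obtained in this way with box constraints.
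\end{abstract}
\maketitle

\section{Introduction}
This paper deals with the optimal control of the Lagrangian averaged Navier-Stokes-$\alpha$ (LANS-$\alpha$, or viscous Camassa-Holm) equations. They were proposed in \cite{Chen} as a closure model for turbulence, and they read
\begin{equation}\label{lans}
\left\{
\begin{aligned}
&(I-\alpha\Delta)(u_t+\nu Au)+(u\cdot\nabla)(I-\alpha\Delta)u-\alpha(\nabla u)^*\cdot\Delta u+\nabla p=v\ \text{ in }Q,\\
&\nabla\cdot u=0\ \text{ in }Q,\\
&u=0,\quad Au=0\ \text{ on }\Gamma\times(0,T),\\
&u(x,0)=u_0(x)\ \text{ in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $\Omega\subset\R^3$ is a bounded domain with $C^2$ boundary $\Gamma$, $Q=\Omega\times(0,T)$ with $0<T<\infty$, $A$ is the Stokes operator and $\nu,\alpha>0$. The unknowns are the velocity $u$ and the pressure $p$, and the force $v$ is the control. The model is globally well posed (see \cite{FHT} for the periodic case and \cite{MOV} for the present one), so each control determines a single state.

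Villamizar-Roa and Ortega-Torres \cite{VO} studied the minimization of
\begin{equation}\label{J}
J(u,v)=\frac{\gamma_1}{2}\int_0^T\|A(u-u_d)\|^2dt+\frac{\gamma_2}{2}\|u(T)-u_T\|^2+\frac{\gamma_3}{2}\int_0^T\|v\|^2dt
\end{equation}
subject to \eqref{lans} and to box constraints $v_a\leq v\leq v_b$. They proved that an optimal control exists and that it solves a first-order optimality system. With Mallea-Zepeda \cite{MOV} they extended this result to closed convex control sets and examined the limit $\alpha\to0$. Second-order conditions for local optimality were given by Anh and Son \cite{AS}, and sparse controls were treated by Giang \cite{Giang}. The problem is not convex, and these results do not say how far the first-order conditions are from being globally sufficient, or how many optimal controls there may be.

For other state equations, two kinds of answers are known. Ahmad Ali, Deckelnick and Hinze \cite{ADH} showed for semilinear elliptic problems that a stationary control with a small adjoint state is a global minimizer, and Kumarasamy \cite{Ku} obtained a criterion of this type for the damped Navier-Stokes-Voigt equations. In the opposite direction, Pighin \cite{Pi} and Christof and Hafemeyer \cite{CH} found tracking problems with more than one global minimizer.

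We strengthen the theorem of \cite{VO} without adding any smallness, second-order or genericity hypothesis. Let the controls range over a bounded closed convex subset of $L^2(Q)$, for instance a box. Write $u_v$ for the state of $v$, and let $M\geq1$ bound the size of the targets, the other parameters being fixed. For each solution $\hat v$ of the optimality system we find a linear map $\Pi$ of rank $O(M^{5/6})$ such that
\[
J(u_v,v)-J(u_{\hat v},\hat v)\geq\frac{\gamma_3}{4}\|v-\hat v\|_{L^2(Q)}^2-|\Pi(u_v-u_{\hat v})|^2
\]
for \emph{every} admissible $v$. We deduce that the solutions of the optimality system form a compact set of Hausdorff dimension $O(M^{5/6})$, which has a bi-Lipschitz embedding in a Euclidean space (Theorem \ref{main}).

We then show that these conclusions are optimal. The order $M^{5/6}$ of the rank is attained for a box. Moreover, every nonempty compact subset of $\R^n$, with $n\leq cM^{5/6}$ and $M$ large, is bi-Lipschitz equivalent to the optimal set for a suitable target and convex constraint (Theorem \ref{sharp}). This characterizes the possible optimal sets (Corollary \ref{char}). With the box constraints of \cite{VO} we realize every nonempty compact subset of $\R$, for example an interval or a Cantor set (Theorem \ref{box}). We do not know whether a box can produce an optimal set of dimension greater than one.

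As in \cite{ADH}, our starting point is an exact expansion of the cost, in which the adjoint state multiplies the nonlinear remainder. Rather than requiring this term to be small, we count the directions in which it is large. The count is an eigenvalue bound with an $L^1$ weight, in the spirit of Birman and Solomyak \cite{BS}. The description of a solution set by finitely many modes goes back to the work of Foias and Temam \cite{FT} on steady flows.

Section 2 contains the notation and the estimates for the state equation. In Section 3 we formulate the control problem and recover the known existence and first-order results. The main theorem is proved in Section 4 and its sharpness in Section 5. Section 6 is devoted to optimal sets under box constraints.

\section{Preliminaries}
The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$; those of $L^2(Q)$ carry the subscript $Q$. We abbreviate $L^p(0,T;X)$, $H^1(0,T;X)$ and $C([0,T];X)$ to $L^p(X)$, $H^1(X)$ and $C(X)$. Let $\mathcal V$ be the space of smooth solenoidal fields with compact support in $\Omega$, and let $H$ and $V$ be its closures in $L^2$ and $H^1$. Let $P$ be the Leray projector and $A=-P\Delta$, with $D(A)=H^2(\Omega)\cap V$. We fix an orthonormal basis $(\varphi_k)$ of $H$ with $A\varphi_k=\mu_k\varphi_k$, and set
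\[
|u|_s=\|A^{s/2}u\|,\qquad \Delta_\alpha=I+\alpha A,\qquad Lw=\Delta_\alpha(w_t+\nu Aw).
\]
The space $D(A)$ carries the norm $|\cdot|_2$. A number $R>0$ is fixed throughout, and $c,C$ denote positive constants depending only on $\Omega,T,\nu,\alpha,R$.

In a $C^2$ domain one has $\|u\|_{W^{2,p}}\leq C\|Au\|_{L^p}$ for $p=2,6$, whenever $u\in D(A)$ and $Au\in L^p$ (see \cite[Ch.~I, \S2]{Temam}). Together with $\|g\|_{L^\infty}^2\leq C\|g\|_{L^6}\|g\|_{W^{1,6}}$, this gives
\begin{equation}\label{agmon}
\|u\|_{L^\infty}^2\leq C|u|_1|u|_2,\qquad \|u\|_{W^{1,\infty}}^2\leq C|u|_2|u|_3.
\end{equation}
These inequalities bound the norms of the functionals $u\mapsto u_i(x)$ and $u\mapsto\partial_lu_i(x)$ on the span of $\{\varphi_k:\mu_k\leq\mu\}$. Hence, for all $x\in\Omega$ and $\mu>0$,
\begin{equation}\label{weyl}
\sum_{\mu_k\leq\mu}|\varphi_k(x)|^2\leq C\mu^{3/2},\qquad
\sum_{\mu_k\leq\mu}\big(|\varphi_k(x)|^2+|\nabla\varphi_k(x)|^2\big)\leq C\mu^{5/2}.
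\end{equation}
Integrating the first bound gives $\#\{k:\mu_k\leq\mu\}\leq C\mu^{3/2}$.

Put $[u,w]=(u\cdot\nabla)w-(w\cdot\nabla)u$. For $u,w\in D(A)$ we have $[u,w]=\curl(w\times u)\in V$, and the H\"older and Sobolev inequalities give
\begin{equation}\label{bracket}
\|[u,w]\|\leq C|u|_1|w|_1^{1/2}|w|_2^{1/2},\qquad |[u,w]|_1\leq C|u|_2|w|_2.
\end{equation}
The bilinear operator $B:D(A)\times D(A)\to D(A)'$ of \cite{VO} can be written as
\[
\langle B(u,z),w\rangle=-([u,w],\Delta_\alpha z).
\]
In particular,
\begin{equation}\label{B1}
\langle B(u,z),u\rangle=0,\qquad \|B(u,z)\|_{D(A)'}\leq C|u|_1|z|_2.
\end{equation}
If $z\in D(A^{3/2})$, an integration by parts yields
\begin{equation}\label{B2}
B(u,z)=P\big((\curl\Delta_\alpha z)\times u\big),\qquad \|B(u,z)\|\leq C|u|_2|z|_3.
\end{equation}
The following cancellation removes the second derivatives of $w$ from $\langle B(w,w),\lambda\rangle$.

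\begin{lemma}\label{cancel}
For $w,\lambda\in D(A)$,
\[
\langle B(w,w),\lambda\rangle=-((w\cdot\nabla)\lambda,w)-\alpha\sum_{i=1}^3\big((\partial_iw\cdot\nabla)\lambda+(w\cdot\nabla)\partial_i\lambda-(\partial_i\lambda\cdot\nabla)w,\ \partial_iw\big).
\]
\end{lemma}
\begin{proof}
Since $[w,\lambda]\in V$, the left-hand side equals $-([w,\lambda],w)-\alpha(\nabla[w,\lambda],\nabla w)$. Expand the derivative, and use $((\lambda\cdot\nabla)g,g)=0$ for $g=w$ and $g=\partial_iw$.
\end{proof}

We work in the spaces
\begin{gather*}
\W=L^2(D(A))\cap H^1(H)\subset C(V),\qquad \Y=\{w\in\W:w(0)=0\},\\
\X=\{w\in L^2(D(A^2))\cap H^1(D(A)):w(0)=0\},
\end{gather*}
with $\|w\|_\X^2=\int_0^T(|w_t|_2^2+|w|_4^2)\,dt$. For $w\in\X$ we have
\[
\int_0^t|w_t+\nu Aw|_2^2\,ds=\nu|w(t)|_3^2+\int_0^t(|w_t|_2^2+\nu^2|w|_4^2)\,ds,
\]
and therefore
\begin{equation}\label{maxreg}
Y_w(t):=|w(t)|_3^2+\int_0^t(|w_t|_2^2+|w|_4^2)\,ds\leq C\int_0^t\|Lw\|^2ds.
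\end{equation}
Solving mode by mode, we see that $L:\X\to L^2(H)$ is an isomorphism. By the Arzel\`a-Ascoli theorem, the embedding $\X\subset C(D(A))$ is compact.

\begin{lemma}\label{linear}
For $u,z\in\W$, the map $w\mapsto Lw+B(u,w)+B(w,z)$ is an isomorphism from $\Y$ onto $L^2(D(A)')$. Its inverse is uniformly bounded when $u$ and $z$ range over a bounded subset of $\W$.
\end{lemma}
\begin{proof}
Test the equation $Lw+B(u,w)+B(w,z)=f$ with $w$. The third term vanishes, and by \eqref{bracket}
\[
|\langle B(u,w),w\rangle|\leq C|u|_1|w|_1^{1/2}|w|_2^{3/2}\leq\tfrac{\nu\alpha}{4}|w|_2^2+C|u|_1^4|w|_1^2.
\]
Gronwall's lemma bounds $w$ in $L^\infty(V)\cap L^2(D(A))$ by a multiple of $\|f\|_{L^2(D(A)')}$. The equation and \eqref{B1} then bound $w_t$ in $L^2(H)$. The same estimates for the Galerkin approximations give existence.
\end{proof}

\begin{definition}[Weak solution]
Given $u_0\in V$ and $v\in L^2(Q)$, a weak solution of \eqref{lans} is a field $u\in\W$ such that $u(0)=u_0$ and $Lu+B(u,u)=Pv$ in $L^2(D(A)')$.
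\end{definition}

There is a unique weak solution $u_v$. It is the weak limit of the Galerkin approximations in the basis $(\varphi_k)$, and these are bounded in $\W$ in terms of $|u_0|_1$ and $\|v\|_Q$ (see \cite[Theorem 1]{MOV} and its proof). By Lemma \ref{linear} and the implicit function theorem, $v\mapsto u_v\in\W$ is smooth. Although $u_0$ is only in $V$, the difference of two states has maximal regularity.

\begin{lemma}\label{strong}
If $|u_0|_1$, $\|v\|_Q$ and $\|\hat v\|_Q$ are at most $R$, then
\[
\int_0^Tt\,|u_v|_3^2\,dt\leq C,\qquad \|u_v-u_{\hat v}\|_\X\leq C_0\|v-\hat v\|_Q,
\]
where $C_0=C_0(\Omega,T,\nu,\alpha,R)$.
\end{lemma}
\begin{proof}
It suffices to prove the estimates for Galerkin approximations $u,\hat u$ of the same order. Test the equation for $u$ with $Au$, and put $y=|u|_1^2+\alpha|u|_2^2$. By \eqref{B2} and Young's inequality,
\[
y'+\nu\alpha|u|_3^2\leq C\|v\|^2+C(1+|u|_2^2)y.
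\]
Multiply by $t$. Since $\int_0^Ty\,dt\leq C$, Gronwall's lemma applied to $ty$ gives the first estimate.

The difference $w=u-\hat u$ vanishes at $t=0$, and $Lw$ is the Galerkin projection of $P(v-\hat v)-B(u,w)-B(w,\hat u)$. We have $|w(t)|_3^2\leq Y_w(t)$ and $|w(t)|_2^2\leq tY_w(t)$. Thus \eqref{B2} and \eqref{maxreg} give
\[
Y_w(t)\leq C\|v-\hat v\|_Q^2+C\int_0^t\big(|u|_2^2+s|\hat u|_3^2\big)Y_w(s)\,ds.
\]
The coefficient in the integral is bounded in $L^1(0,T)$, and Gronwall's lemma gives the second estimate.
\end{proof}

In particular $Au_v(t)\in V$ for almost every $t$, so the second boundary condition in \eqref{lans} holds in the sense of traces.

\section{The control problem: Existence and first-order conditions}
We make the following assumptions.
\begin{itemize}
\item[(H1)] The weights $\gamma_1,\gamma_2,\gamma_3$ are positive.
\item[(H2)] $u_0\in V$ with $|u_0|_1\leq R$, $u_d\in L^2(D(A))$ and $u_T\in H$.
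\item[(H3)] $\Uad$ is a nonempty closed convex subset of $\{v\in L^2(Q):\|v\|_Q\leq R\}$.
\end{itemize}
Since $R$ is arbitrary, they cover the setting of \cite{VO}, where $\Uad$ is a \emph{box}
\[
\{v:\ v_{a,i}\leq v_i\leq v_{b,i}\ \text{a.e. in }Q,\ i=1,2,3\},\qquad v_a,v_b\in L^2(Q),\quad v_a\leq v_b.
\]
With $J$ as in \eqref{J}, the problem is
\begin{equation}\label{P}
\text{minimize } j(v):=J(u_v,v)\ \text{ over } v\in\Uad.
\end{equation}
We denote its set of solutions by $\Opt$, and we define the residual of a control by
\[
\rho(v)=\gamma_1\|u_v-u_d\|_{L^2(D(A))}+\gamma_2\|u_v(T)-u_T\|.
\]
By Lemma \ref{linear} and duality, each $v$ has a unique adjoint state $\lambda_v\in L^2(D(A))$ such that, for all $w\in\Y$,
\begin{multline}\label{adj}
\int_0^T\langle Lw+B(u_v,w)+B(w,u_v),\lambda_v\rangle\,dt\\
=\gamma_1(Aw,A(u_v-u_d))_Q+\gamma_2(w(T),u_v(T)-u_T).
\end{multline}
It depends continuously on $v$, and
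\begin{equation}\label{lambda}
\|\lambda_v\|_{L^2(D(A))}\leq C\rho(v)\qquad\text{for }v\in\Uad.
\end{equation}
For $\lambda\in L^2(D(A))$ put $q_\lambda(w)=\int_0^T\langle B(w,w),\lambda\rangle\,dt$. By \eqref{B1},
\begin{equation}\label{q}
|q_\lambda(w)|\leq C\|\lambda\|_{L^2(D(A))}\|w\|_{C(D(A))}^2.
\end{equation}

\begin{lemma}\label{expansion}
Let $v,\hat v\in L^2(Q)$, $h=v-\hat v$ and $w=u_v-u_{\hat v}$. Then
\begin{equation}\label{exp}
\begin{split}
j(v)-j(\hat v)={}&(\gamma_3\hat v+\lambda_{\hat v},h)_Q+\frac{\gamma_1}{2}\|Aw\|_Q^2+\frac{\gamma_2}{2}\|w(T)\|^2\\
&+\frac{\gamma_3}{2}\|h\|_Q^2-q_{\lambda_{\hat v}}(w).
\end{split}
\end{equation}
In particular, $\nabla j(\hat v)=\gamma_3\hat v+\lambda_{\hat v}$.
\end{lemma}
\begin{proof}
Expand the squares in \eqref{J}. Then use \eqref{adj} at $\hat v$, together with the identity $Lw+B(u_{\hat v},w)+B(w,u_{\hat v})=Ph-B(w,w)$.
\end{proof}

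We call $\hat v\in\Uad$ \emph{stationary} if
\begin{equation}\label{VI}
(\gamma_3\hat v+\lambda_{\hat v},v-\hat v)_Q\geq0\qquad\text{for all }v\in\Uad,
\end{equation}
and we denote the set of stationary controls by $\St$. The state equation, \eqref{adj} and \eqref{VI} form the optimality system of \cite{VO}. For completeness we include a short proof of the known result.

\begin{theorem}[\cite{VO,MOV}]\label{known}
Under (H1)--(H3), $\emptyset\neq\Opt\subset\St$.
\end{theorem}
\begin{proof}
Let $(v^n)$ be a minimizing sequence converging weakly to $\hat v\in\Uad$. By Lemma \ref{strong}, a subsequence of $u_{v^n}-u_{v^1}$ converges weakly in $\X$ and strongly in $C(D(A))$. By \eqref{B1} we can pass to the limit in the state equation, and lower semicontinuity gives $\hat v\in\Opt$. The inclusion follows from Lemma \ref{expansion} and the convexity of $\Uad$.
\end{proof}

\section{Global sufficiency and the dimension of the optimal set}
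At a stationary control, only the last term of \eqref{exp} can be negative. We first count the directions in which it is large.

\begin{lemma}\label{count}
Let $\lambda\in L^2(D(A))$ and $\varepsilon>0$. There are an integer $N\geq0$ with $N\leq C(\|\lambda\|_{L^2(D(A))}/\varepsilon)^{5/6}$ and a bounded linear map $\Pi:\X\to\R^N$ such that
\[
|q_\lambda(w)|\leq\varepsilon\|w\|_\X^2+|\Pi w|^2\qquad\text{for all }w\in\X.
\]
\end{lemma}
\begin{proof}
We may assume $\lambda\neq0$. By Lemma \ref{cancel},
\[
|q_\lambda(w)|\leq p(w):=\int_QG\,(|w|^2+|\nabla w|^2)\,dx\,dt,\qquad G=C(|\nabla\lambda|+|\nabla^2\lambda|).
\]
The form $p$ is nonnegative and bounded on $\X$, and $g:=\|G\|_{L^1(Q)}\leq C\|\lambda\|_{L^2(D(A))}$.

For $l\geq1$ let $\omega_l=(l-\frac12)\pi/T$ and $\theta_l(t)=\sqrt{2/T}\sin(\omega_lt)$. Both $(\theta_l)$ and $(\theta_l'/\omega_l)$ are orthonormal bases of $L^2(0,T)$. Hence the fields
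\[
w_{kl}=\frac{\varphi_k(x)\theta_l(t)}{\mu_k(\mu_k^2+\omega_l^2)^{1/2}}
\]
form an orthonormal basis of $\X$. For every $\mu>0$ we have $\#\{l:\omega_l\leq\mu\}\leq C\mu$ and $\sum_l(\mu^2+\omega_l^2)^{-1}\leq C/\mu$.

Fix $\mu>0$, and call $(k,l)$ \emph{low} if $\mu_k\leq\mu$ and $\omega_l\leq\mu$, and \emph{high} otherwise. The number $N_1$ of low pairs is at most $C\mu^{5/2}$. Put $d_k=|\varphi_k|^2+|\nabla\varphi_k|^2$. Summing \eqref{weyl} over dyadic ranges of $\mu_k$, we obtain at every point of $\Omega$
\[
\sum_{\rm high}\frac{d_k}{\mu_k^2(\mu_k^2+\omega_l^2)}
\leq C\sum_{\mu_k>\mu}\frac{d_k}{\mu_k^3}+\frac C\mu\sum_{\mu_k\leq\mu}\frac{d_k}{\mu_k^2}\leq C\mu^{-1/2}.
\]
Since $\theta_l^2\leq2/T$, it follows that
\begin{equation}\label{trace}
\sum_{\rm high}p(w_{kl})\leq Cg\mu^{-1/2}.
\end{equation}
In particular, $p$ is represented by a nonnegative trace class operator on $\X$. Let $\sigma_1,\dots,\sigma_N$ be its eigenvalues greater than $\varepsilon$, with orthonormal eigenvectors $z_1,\dots,z_N$. The map $\Pi w=(\sqrt{\sigma_i}\,(w,z_i)_\X)_{i\leq N}$ satisfies the required inequality.

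The span of the $z_i$ meets the closed span of the high $w_{kl}$ in a subspace of dimension at least $N-N_1$. The trace of $p$ on this subspace is at least $\varepsilon(N-N_1)$, and it is at most the sum in \eqref{trace}. Therefore
\[
N\leq C\mu^{5/2}+C(g/\varepsilon)\mu^{-1/2}.
\]
The choice $\mu=(g/\varepsilon)^{1/3}$ completes the proof.
\end{proof}

We can now prove the main result. Sets of controls carry the metric of $L^2(Q)$, and $\dim_H$ denotes Hausdorff dimension.

\begin{theorem}[Global sufficiency and finite dimension]\label{main}
Assume (H1)--(H3), and let $\gamma_1\|u_d\|_{L^2(D(A))}+\gamma_2\|u_T\|\leq M$.
\begin{itemize}
\item[(i)] For each $\hat v\in\St$ there are an integer $0\leq N\leq C(\rho(\hat v)/\gamma_3)^{5/6}$ and a bounded linear map $\Pi:\X\to\R^N$ such that
\begin{equation}\label{growth}
j(v)-j(\hat v)\geq\frac{\gamma_3}{4}\|v-\hat v\|_Q^2-|\Pi(u_v-u_{\hat v})|^2\qquad\text{for all }v\in\Uad.
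\end{equation}
In particular, $\hat v$ is the unique minimizer of $j$ among the $v\in\Uad$ with $\Pi(u_v-u_{\hat v})=0$.
\item[(ii)] The sets $\Opt\subset\St$ are nonempty and compact, and $\St$ has a bi-Lipschitz embedding in a Euclidean space.
\item[(iii)] The map $v\mapsto\Pi(u_v-u_{\hat v})\in\R^N$ is bi-Lipschitz on a neighborhood of $\hat v$ in $\St$, and
\begin{equation}\label{dim}
\dim_H\Opt\leq\dim_H\St\leq C\Big(\frac{M+\gamma_1+\gamma_2}{\gamma_3}\Big)^{5/6}.
\end{equation}
\end{itemize}
The constant $C$ depends only on $\Omega,T,\nu,\alpha,R$.
\end{theorem}
\begin{proof}
\textit{\textbf{Step one.} Proof of (i).}
Apply Lemma \ref{count} with $\lambda=\lambda_{\hat v}$ and $\varepsilon=\gamma_3/(4C_0^2)$. The bound on $N$ follows from \eqref{lambda}. By Lemma \ref{strong}, for all $v,v'\in\Uad$,
\begin{equation}\label{qbound}
|q_{\lambda_{\hat v}}(u_v-u_{v'})|\leq\frac{\gamma_3}{4}\|v-v'\|_Q^2+|\Pi(u_v-u_{v'})|^2.
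\end{equation}
Taking $v'=\hat v$ and using \eqref{exp} and \eqref{VI}, we obtain \eqref{growth}.

\textit{\textbf{Step two.} Proof of (ii).}
Let $v,v'\in\St$ and $w=u_v-u_{v'}$. Adding the expansions \eqref{exp} at $v$ and at $v'$, and using \eqref{VI} twice, we get
\begin{equation}\label{pair}
\gamma_3\|v-v'\|_Q^2\leq q_{\lambda_v}(w)+q_{\lambda_{v'}}(w).
\end{equation}
On $\Uad$ we have $\rho\leq M+C(\gamma_1+\gamma_2)$. Hence \eqref{lambda} and \eqref{q} give $\|v-v'\|_Q\leq C_1\|w\|_{C(D(A))}$, with $C_1$ independent of $v$ and $v'$. Since $\X$ is compactly embedded in $C(D(A))$, there is an orthogonal projection $\Pi_1$ of finite rank in $\X$ such that
\[
\|z-\Pi_1z\|_{C(D(A))}\leq\frac{\|z\|_\X}{2C_0C_1}\qquad\text{for all }z\in\X.
\]
By Lemma \ref{strong}, $\|v-v'\|_Q\leq2C_1\|\Pi_1w\|_{C(D(A))}$. Thus $v\mapsto\Pi_1(u_v-u_{\hat v})$ is a bi-Lipschitz map of $\St$ onto a bounded subset of a finite-dimensional space. The sets $\St$ and $\Opt$ are closed, because $\nabla j$ and $j$ are continuous. They are therefore compact, and they are nonempty by Theorem \ref{known}.

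\textit{\textbf{Step three.} Proof of (iii).}
If $v,v'\in\St$ are close enough to $\hat v$, then \eqref{q}, Lemma \ref{strong} and the continuity of the adjoint state show that $q_{\lambda_v}(w)$ and $q_{\lambda_{v'}}(w)$ differ from $q_{\lambda_{\hat v}}(w)$ by at most $\frac{\gamma_3}{8}\|v-v'\|_Q^2$. From \eqref{qbound} and \eqref{pair} we then get
\[
\frac{\gamma_3}{4}\|v-v'\|_Q^2\leq2|\Pi w|^2.
\]
The opposite Lipschitz bound follows from Lemma \ref{strong}. Finitely many such neighborhoods cover $\St$, and the bounds on $N$ and $\rho$ give \eqref{dim}.
\end{proof}

\begin{remark}
If $\rho(\hat v)<c\gamma_3$ with $c$ small, then $N=0$ and $\hat v$ is the only optimal control. This special case is the counterpart of the criteria in \cite{ADH,Ku}.
\end{remark}

\begin{remark}
If $\Uad$ is closed and convex but unbounded, its optimal set does not change when $\Uad$ is intersected with a sufficiently large ball. So $\Opt$ is still bi-Lipschitz equivalent to a nonempty compact subset of a Euclidean space.
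\end{remark}

\section{Sharpness of the results}
In the constructions of this section and the next one, $u_0=u_T=0$. The state of the control $v=0$ is then zero. By \eqref{B2}, $B$ is bounded from $\X\times\X$ to $L^2(H)$. Hence $v\mapsto u_v\in\X$ is smooth near $0$, with derivative $L^{-1}P$ at $0$.

Fix a ball $D$ with $\overline D\subset\Omega$. Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $D$, and let $\chi\in C_c^\infty(0,T)$ equal $1$ on $(T/3,2T/3)$. With $e_1,e_2,e_3$ the canonical basis of $\R^3$, define
\[
\lambda_*=c_0\,\chi(t)\curl\big(\tfrac12\zeta x_1^2e_2\big),\qquad
u_*=-\gamma_1^{-1}A^{-2}\Delta_\alpha(-\partial_t\lambda_*+\nu A\lambda_*).
\]
The constant $c_0>0$ is chosen so that $\gamma_1\|u_*\|_{L^2(D(A))}=1$; it does not depend on the weights. We have
\begin{equation}\label{shear}
\lambda_*=c_0\,\chi(t)\,x_1e_3\qquad\text{in }D\times(0,T).
\end{equation}
Take $u_d=Mu_*$ with $M\in\R$. An integration by parts in \eqref{adj} shows that the adjoint state of $v=0$ is $M\lambda_*$. Also $\rho(0)=|M|$. By \eqref{exp}, with $w=L^{-1}Ph$,
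\begin{equation}\label{hess}
j''(0)[h,h]=\gamma_1\|Aw\|_Q^2+\gamma_2\|w(T)\|^2+\gamma_3\|h\|_Q^2-2Mq_{\lambda_*}(w).
\end{equation}

\begin{lemma}\label{index}
There are $c>0$ and $M_0>0$, the latter depending also on the weights, with the following property. For $M\geq M_0$ and $u_d=Mu_*$, the form $j''(0)$ is negative definite on a finite-dimensional space
\[
X\subset C_c^\infty(D\times(0,T))^2\times\{0\},\qquad \dim X\geq c(M/\gamma_3)^{5/6}+1.
\]
\end{lemma}
\begin{proof}
Let $w$ be smooth and solenoidal, with $w_3=0$ and with compact support in $D\times(T/3,2T/3)$. Lemma \ref{cancel} and \eqref{shear} give
\begin{equation}\label{qshear}
q_{\lambda_*}(w)=c_0\alpha\,(\partial_1w,\partial_3w)_Q.
\end{equation}
Choose nonzero functions $\Psi_0\in C_c^\infty((0,1)^3)$ and $\theta\in C_c^\infty(0,1)$, and set
\[
\Psi=\Psi_0\cos(\kappa(x_1+x_3)),\qquad W=\theta(t)(\partial_2\Psi,-\partial_1\Psi,0).
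\]
Then $\iint\partial_1W\cdot\partial_3W=\frac12\kappa^4\|\theta\|_{L^2}^2\|\Psi_0\|_{L^2}^2+O(\kappa^3)$. We fix $\kappa$ so that this number is positive.

For small $r>0$, the cylinder $D\times(T/3,2T/3)$ contains the pairwise disjoint supports of at least $cr^{-5}$ fields
\[
w^i(x,t)=W\big((x-x^i)/r,\,(t-t^i)/r^2\big).
\]
They are solenoidal with compact support, so $Lw^i=(I-\alpha\Delta)(\partial_t-\nu\Delta)w^i$. The fields $Lw^i$ are thus nonzero, have disjoint supports and have zero third component. Let $X$ be their span. For $w=\sum a_iw^i$ and $h=Lw$ we have $w(T)=0$, and by scaling
\[
\|Aw\|_Q^2\leq C_2r|a|^2,\qquad\|h\|_Q^2\leq C_2r^{-3}|a|^2,\qquad q_{\lambda_*}(w)=c_1r^3|a|^2,
\]
with $c_1,C_2>0$ depending only on $\Omega,T,\nu,\alpha$. Take $r^6=2C_2\gamma_3/(c_1M)$. For large $M$ we have $\gamma_1r^4\leq\gamma_3$, and \eqref{hess} gives
\[
j''(0)[h,h]\leq-2C_2\gamma_3r^{-3}|a|^2.
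\]
Finally, $r^{-5}$ is a constant multiple of $(M/\gamma_3)^{5/6}$.
\end{proof}

\begin{theorem}[Sharpness]\label{sharp}
Assume (H1). Let $u_0=u_T=0$ and $u_d=Mu_*$ with $M\geq M_0$, and let $c$ be as in Lemma \ref{index}.
\begin{itemize}
\item[(i)] There is a box satisfying (H3) for which $\hat v=0$ is stationary, and for which every bounded linear map $\Pi:\X\to\R^N$ satisfying \eqref{growth} has $N\geq c(\rho(\hat v)/\gamma_3)^{5/6}$.
\item[(ii)] Let $1\leq n\leq c(M/\gamma_3)^{5/6}$, and let $K\subset\R^n$ be nonempty and compact. There is a compact convex set $\Uad$ satisfying (H3) for which $\Opt$ is bi-Lipschitz equivalent to $K$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take the box given by $|v_1|,|v_2|\leq\varepsilon_0\mathbf 1_D(x)$ and $v_3=0$, with $\varepsilon_0>0$ small. By \eqref{shear}, $\nabla j(0)=M\lambda_*$ is orthogonal to this box, so $0\in\St$. If $h\in X$, then $sh$ is admissible for small $s$. Insert $v=sh$ in \eqref{growth}, divide by $s^2$ and let $s\to0$. This gives
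\[
\tfrac12j''(0)[h,h]\geq-|\Pi L^{-1}Ph|^2.
\]
Hence $\Pi L^{-1}P$ is injective on $X$, and $N\geq\dim X$.

(ii) Let $X_1\subset X$ be a subspace of dimension $n+1$. The function $j$ is strictly concave on an open ball of $X_1$ centered at $0$, with radius less than $R$. This ball contains a noncritical point of $j|_{X_1}$. Near that point, the level set of $j|_{X_1}$ through it is a smooth $n$-dimensional manifold. So the ball contains a bi-Lipschitz copy $K'$ of $K$ on which $j$ is constant.

Let $\Uad$ be the convex hull of $K'$. Every point of $\Uad\setminus K'$ is a nontrivial convex combination of distinct points of $K'$, and by strict concavity it has a strictly larger cost. Therefore $\Opt=K'$.
\end{proof}

Theorems \ref{main} and \ref{sharp} together give the following statement.

\begin{corollary}\label{char}
Fix $\Omega,T,\nu,\alpha,R$ and positive weights $\gamma_1,\gamma_2,\gamma_3$.
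\begin{itemize}
\item[(i)] A metric space is bi-Lipschitz equivalent to $\Opt$ for some data satisfying (H2)--(H3) if and only if it is bi-Lipschitz equivalent to a nonempty compact subset of a Euclidean space.
\item[(ii)] Let $d(M)$ be the supremum of $\dim_H\Opt$ over all such data with $\gamma_1\|u_d\|_{L^2(D(A))}+\gamma_2\|u_T\|\leq M$. For all sufficiently large $M$,
\[
c\,(M/\gamma_3)^{5/6}\leq d(M)\leq C\,(M/\gamma_3)^{5/6}.
\]
\end{itemize}
\end{corollary}

\section{Optimal sets under box constraints}
The convex sets used in Theorem \ref{sharp}(ii) are finite-dimensional, whereas a box with more than one element is not. For boxes we use a different construction. We build an increasing path of controls whose inactive set is a moving window, and we adjust the width of the window so that the cost along the path is a prescribed function. The endpoints of the path are the bounds $v_a$ and $v_b$.

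\subsection{An abstract construction}
Let $Y$ be a probability space and let $E=(0,1)\times Y$, with points $(\tau,y)$ and the product measure. Write $\langle f\rangle=\int_Ef$, and let $\|\cdot\|_2$ be the norm of $L^2(E)$. For $0\leq a<b\leq1$ put $F(a,b)=(a,b)\times Y$. Let $\Theta$ be a self-adjoint operator of finite rank on $L^2(E)$, with range in $L^\infty(E)$, such that
\begin{equation}\label{Theta}
\Theta\mathbf 1_{F(a,b)}=2(b-a)\ \text{ for all }a<b,\qquad \langle f\,\Theta f\rangle\leq0\ \text{ if }\langle f\rangle=0.
\end{equation}

\begin{lemma}\label{window}
There is $\delta=\delta(\Theta)>0$ with the following property. Let $Z$ be a Banach space embedded continuously in $L^\infty(E)$ and compactly in $L^2(E)$. Let $\mathcal J$ be a smooth function near $0\in L^2(E)$ with $\nabla\mathcal J(f)=f-\Phi(f)$, where $\Phi$ is smooth with values in $Z$ and
\[
\Phi(0)=0,\qquad\|\Phi'(0)-\Theta\|_{L^2\to L^\infty}<\delta.
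\]
Then for each nonempty compact set $K\subset\R$ there are $f_a\leq f_b$ in $L^\infty(E)$ such that the set of minimizers of $\mathcal J$ on $\{f_a\leq f\leq f_b\}$ is bi-Lipschitz equivalent to $K$. This box can be taken inside any given neighborhood of $0$ in $L^2(E)$.
\end{lemma}
\begin{proof}
We shall fix $\delta\leq1/2$ in Step one, in terms of $\Theta$ alone. Let $\eta>0$ be so small that, on the ball $\|f\|_2\leq\eta$, we have $\|\Phi'(f)-\Theta\|_{L^2\to L^\infty}\leq\delta$ and $\Phi'$ is Lipschitz with values in $\mathcal L(L^2(E))$. Denote its Lipschitz constant by $\ell$. Note that $\Phi'(f)$ is self-adjoint.

\textit{\textbf{Step one.} A linear problem.}
For $\|f\|_2\leq\eta$, $a\in[\frac18,\frac38]$, $b\in[\frac34,\frac45]$ and $F=F(a,b)$, we look for $(h,m)\in L^2(E)\times\R$ such that
\begin{equation}\label{lin}
h=\mathbf 1_F\psi,\qquad\langle h\rangle=1,\qquad\text{where }\psi:=\Phi'(f)h+m.
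\end{equation}
The operator $(h,m)\mapsto(h-\mathbf 1_F(\Theta h+m),\langle h\rangle)$ is a finite rank perturbation of the identity. An element of its kernel satisfies $\|h\|_2^2=\langle h\,\Theta h\rangle\leq0$, so that $h=0$ and $m=0$. The operator is therefore invertible. It is norm continuous in $(a,b)$, so its inverse is uniformly bounded.

With $\Theta$ in place of $\Phi'(f)$, the solution of \eqref{lin} is given by $\psi=(b-a)^{-1}$ and $m=(b-a)^{-1}-2$. By a Neumann series, we can fix $\delta\leq1/2$ so that \eqref{lin} has a unique solution, continuous in $(f,a,b)$, for which $\psi$ (in $L^\infty$) and $m$ differ from these values by at most $1/10$. In particular,
\begin{equation}\label{psi}
1\leq\psi\leq3,\qquad m<-\tfrac15\ \text{ if }a=\tfrac18,\qquad m>\tfrac15\ \text{ if }a=\tfrac38.
\end{equation}
Mark a second set of data and its solution with a tilde. Computing $\langle\psi\tilde h\rangle-\langle\tilde\psi h\rangle$ in two ways, we find
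\begin{equation}\label{compare}
m-\tilde m=\big\langle(\mathbf 1_{\tilde F}-\mathbf 1_F)\psi\tilde\psi\big\rangle+\big\langle\tilde h\,(\Phi'(\tilde f)-\Phi'(f))h\big\rangle.
\end{equation}
Thus $m$ is strictly increasing in $a$.

\textit{\textbf{Step two.} Construction of the path.}
Put
\[
\beta=2+27\ell,\qquad s_0=\min\Big\{\frac1{20\beta},\frac\eta9\Big\},\qquad b(s)=\frac34+\beta s\quad(0\leq s\leq s_0).
\]
After an affine change of variable we may assume $0\in K\subset[0,s_0]$. Choose a smooth function $g\geq0$ on $\R$ whose zero set is $K$. Multiplying it by a small constant, we arrange that $|g''|\leq1/5$ and $|g'''|\leq1$ on $[0,s_0]$. Note that $g(0)=g'(0)=0$.

By Step one, for $\|f\|_2\leq\eta$ and $s\in[0,s_0]$ there is exactly one $a\in(\frac18,\frac38)$ for which \eqref{lin}, with $b=b(s)$, gives $m=g''(s)$. This $a$ and the corresponding $h,\psi\in L^2(E)$ depend continuously on $(f,s)$.

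By \eqref{Theta}, $\|(I-\Theta)^{-1}\|_{L^2\to L^2}\leq1$. The contraction principle then shows that, for $\|z\|_2\leq\eta/2$, the equation $f-\Phi(f)=z$ has a unique solution $f=\Xi(z)$ with $\|f\|_2\leq\eta$. Moreover, $\Xi$ is $2$-Lipschitz and $\Xi(0)=0$.

Let $f:[0,s_0]\to L^2(E)$ be a continuous path in the closed ball of radius $\eta$. Denote by $a(s),F(s),h(s),\psi(s)$ the objects attached to $(f(s),s)$, and define
\[
(\mathcal Tf)(s)=\Xi\Big(\int_0^{s_0}\mathbf 1_{\{\tau>b(\sigma)\}}\psi(\sigma)\,d\sigma\Big)+\int_0^sh(\sigma)\,d\sigma.
\]
The map $\mathcal T$ is continuous in the uniform norm. By \eqref{psi}, $\mathcal Tf$ is $3$-Lipschitz and $\|(\mathcal Tf)(s)\|_2\leq9s_0\leq\eta$. Taking $\eta$ small at the outset, we may assume that $\Phi'$ is bounded in $\mathcal L(L^2(E),Z)$ on the ball. All the functions $\psi$ then lie in a fixed compact subset of $L^2(E)$. The same is true of the two integrands above, and hence of the values of $\mathcal Tf$. The theorems of Arzel\`a-Ascoli and Schauder give a fixed point $f=\mathcal Tf$.

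This path is $C^1$ with $f'(s)=h(s)\geq0$. Its values lie in $L^\infty(E)$, because $\Xi(z)=z+\Phi(\Xi(z))$. Since $\langle h\rangle=1$,
\begin{equation}\label{bilip}
|s-\tilde s|\leq\|f(s)-f(\tilde s)\|_2\leq3|s-\tilde s|.
\end{equation}

\textit{\textbf{Step three.} The function $a(s)$ is increasing.}
Suppose that $s<\tilde s$ and $a(\tilde s)\leq a(s)$. Then $F(\tilde s)\supset F(s)$, and the difference of these sets has measure at least $\beta(\tilde s-s)$. From \eqref{psi}, \eqref{compare} and \eqref{bilip} we get
\[
\beta(\tilde s-s)\leq|g''(s)-g''(\tilde s)|+9\ell\|f(s)-f(\tilde s)\|_2\leq(1+27\ell)(\tilde s-s).
\]
This contradicts the choice of $\beta$.

\textit{\textbf{Step four.} The minimizers.}
Let $f_a=f(0)$ and $f_b=f(s_0)$. Every element of the resulting box has norm at most $9s_0\leq\eta$. Put $\xi(s)=\nabla\mathcal J(f(s))-g'(s)$. Since $m=g''(s)$, we have $\xi'=h-\psi=-\mathbf 1_{E\setminus F}\,\psi$. Also $\xi(0)=f(0)-\Phi(f(0))$ is the argument of $\Xi$ in the definition of $\mathcal T$. Hence
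\[
\xi(s)=\int_s^{s_0}\mathbf 1_{\{\tau>b(\sigma)\}}\psi(\sigma)\,d\sigma-\int_0^s\mathbf 1_{\{\tau<a(\sigma)\}}\psi(\sigma)\,d\sigma.
\]
Because $a$ and $b$ are increasing, this formula gives, almost everywhere,
\begin{equation}\label{signs}
\begin{cases}
\xi(s)\geq0\ \text{ and }\ f(s)=f_a&\text{where }\tau>b(s),\\
\xi(s)=0&\text{on }F(s),\\
\xi(s)\leq0\ \text{ and }\ f(s)=f_b&\text{where }\tau<a(s).
\end{cases}
\end{equation}
In particular $\frac{d}{ds}\mathcal J(f(s))=\langle(\xi(s)+g'(s))h(s)\rangle=g'(s)$, and so
\begin{equation}\label{profile}
\mathcal J(f(s))=\mathcal J(f_a)+g(s).
\end{equation}

Now let $f_a\leq\phi\leq f_b$. There is a unique $s\in[0,s_0]$ with $\langle\phi-f(s)\rangle=0$. By \eqref{signs},
\[
\big\langle\nabla\mathcal J(f(s))\,(\phi-f(s))\big\rangle=\big\langle\xi(s)\,(\phi-f(s))\big\rangle\geq0.
\]
Throughout the ball, \eqref{Theta} shows that the Hessian $I-\Phi'$ is at least $1-\delta\geq1/2$ on functions of mean zero. Taylor's formula gives
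\[
\mathcal J(\phi)\geq\mathcal J(f_a)+g(s)+\tfrac14\|\phi-f(s)\|_2^2.
\]
The set of minimizers is therefore $f(K)$, and \eqref{bilip} completes the proof.
\end{proof}

\subsection{Application to the LANS-$\alpha$ model}

\begin{theorem}[Box constraints]\label{box}
Assume (H1), let $u_0=u_T=0$, and let $K\subset\R$ be nonempty and compact. There are a target $u_d\in L^2(D(A))$ and a box satisfying (H3), with $v_a,v_b\in L^\infty(Q)$, for which $\Opt$ is bi-Lipschitz equivalent to $K$.
\end{theorem}
\begin{proof}
We take $u_d=Mu_*$, with $M\in\R$ to be chosen.

\textit{\textbf{Step one.} Regularity of the adjoint state.}
The space $\mathbb Z=L^2(D(A^{3/2}))\cap H^1(V)$ is embedded continuously in $C(D(A))\subset L^\infty(Q)$ and compactly in $L^2(Q)$. For $u\in\X$ consider the problem
\[
\left\{
\begin{aligned}
&-\lambda_t+\nu A\lambda-[u,\lambda]+\Delta_\alpha^{-1}P(\lambda\times\curl\Delta_\alpha u)=\gamma_1\Delta_\alpha^{-1}A^2(u-u_d),\\
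&\lambda(T)=\gamma_2\Delta_\alpha^{-1}u(T).
\end{aligned}
\right.
\]
The map $\lambda\mapsto(-\lambda_t+\nu A\lambda,\lambda(T))$ is an isomorphism from $\mathbb Z$ onto $L^2(V)\times D(A)$. The right-hand sides belong to this product, since $u_*\in L^2(D(A^2))$. By \eqref{agmon} and \eqref{bracket}, the two bilinear terms are bounded from $\X\times\mathbb Z$ to $L^2(V)$. So for small $u$ there is a unique solution $\lambda\in\mathbb Z$, and it depends smoothly on $u$.

For $u=u_v$, testing with $\Delta_\alpha w$, $w\in\Y$, and using \eqref{B2} gives \eqref{adj}. Thus $v\mapsto\lambda_v\in\mathbb Z$ is smooth near $0$. Let $\mathcal R:L^2(Q)\to\mathbb Z$ be its derivative at $0$ in the case $M=0$.

\textit{\textbf{Step two.} The kernel of the Hessian.}
We regard controls supported in $D\times(0,T)$ with zero third component as scalar functions on $\Sigma=D\times(0,T)\times\{1,2\}$. For $z=(x',t',i)\in\Sigma$ put
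\[
G_z(t)=\mathbf 1_{\{t>t'\}}\sum_k\frac{e^{-\nu\mu_k(t-t')}}{1+\alpha\mu_k}\,(\varphi_k(x')\cdot e_i)\,\varphi_k.
\]
The terms are orthogonal in $L^2(V)$ and continuous in $z$, and their squared norms are at most $C\mu_k^{-2}|\varphi_k(x')|^2$. By \eqref{weyl} the series converges uniformly in $z$. So $z\mapsto G_z\in L^2(V)$ is bounded and continuous, and $L^{-1}Ph=\int_\Sigma G_zh(z)\,dz$.

By Lemma \ref{cancel}, the symmetric bilinear form $q_*$ associated with $q_{\lambda_*}$ extends continuously to $L^2(V)$. Hence $k(z,z')=2q_*(G_z,G_{z'})$ is a bounded, continuous and symmetric kernel. It is not identically zero, because the fields in the proof of Lemma \ref{index} have $q_{\lambda_*}(w^i)>0$. Polarizing \eqref{hess} and recalling that $\nabla j(v)=\gamma_3v+\lambda_v$, we obtain on $\Sigma$
\begin{equation}\label{Dlambda}
\frac{d}{ds}\Big|_{s=0}\lambda_{sh}=\mathcal Rh-M\int_\Sigma k(\cdot,z')h(z')\,dz'.
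\end{equation}

\textit{\textbf{Step three.} Localization.}
If $k(z_1,z_1)\neq0$ for some $z_1$, set $p=1$. Otherwise $k$ vanishes on the diagonal; we then choose $z_1\neq z_2$ with $k(z_1,z_2)\neq0$ and set $p=2$. Let $E\subset\Sigma$ be the union of small disjoint space-time cubes $E_i$ of equal size centered at $z_i$, $1\leq i\leq p$, and let $|E|$ be its Lebesgue measure. By translation and scaling we identify $E$, with its normalized measure, with the fixed probability space $(0,1)\times Y$, where $Y=(0,1)^3\times\{1,\dots,p\}$.

For $f\in L^2(E)$ let $v_f$ be its extension by zero, so that $\|v_f\|_Q=|E|^{1/2}\|f\|_2$. Set
\[
M=\frac{2p\gamma_3}{|E|\,k(z_1,z_p)},\qquad\mathcal J(f)=\frac{j(v_f)}{\gamma_3|E|},\qquad\Phi(f)=-\frac1{\gamma_3}\lambda_{v_f}\big|_E.
\]
Then $\nabla\mathcal J(f)=f-\Phi(f)$, and $\Phi(0)=0$ by \eqref{shear}. By Step one, $\Phi$ is smooth near $0$ with values in the space $Z$ of restrictions of elements of $\mathbb Z$ to $E$. Define
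\[
\Theta f=2\langle f\rangle\ \text{ if }p=1,\qquad
\Theta f=4\langle\mathbf 1_{E_2}f\rangle\mathbf 1_{E_1}+4\langle\mathbf 1_{E_1}f\rangle\mathbf 1_{E_2}\ \text{ if }p=2.
\]
This operator satisfies \eqref{Theta} and does not depend on the size of the cubes. From \eqref{Dlambda} we get
\[
\|\Phi'(0)-\Theta\|_{L^2\to L^\infty}\leq\frac{|E|^{1/2}}{\gamma_3}\|\mathcal R\|_{L^2(Q)\to L^\infty(Q)}+2p\max_{i,l}\sup_{E_i\times E_l}\frac{|k-k(z_i,z_l)|}{|k(z_1,z_p)|}.
\]
The right-hand side tends to zero as the cubes shrink. We fix them so that it is less than $\delta(\Theta)$, which also fixes $M$. Lemma \ref{window} now applies, and the bounds $v_a=v_{f_a}$ and $v_b=v_{f_b}$ have the required properties.
\end{proof}

\begin{remark}
The problem of \cite{VO} can thus have any prescribed positive finite number of solutions, an arc of solutions, or a Cantor set of solutions. We may also take $K=\{0\}$ and $g(s)$ a small multiple of $e^{-1/s^2}$. The optimal control $\hat v$ is then unique, but by \eqref{bilip} and \eqref{profile} no inequality $j(v)-j(\hat v)\geq\varepsilon\|v-\hat v\|_Q^\kappa$, with $\varepsilon,\kappa>0$, holds for all admissible $v$ near $\hat v$. So the last term in \eqref{growth} cannot be dropped, even at a unique optimal control.
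\end{remark}

\end{document}
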